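# Antithetic Permutation Weighting: How Balanced Can Two Uniform Permutations Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation weighting trains a classifier to separate $n$ observed units from a copy with shuffled treatments, and averages the resulting weights over $B$ shuffles. Independent shuffles leave an imbalance of order $(nB)^{-1/2}$ in the shuffled data. We ask how far this can be lowered while every shuffle stays exactly uniform. For any dataset and any features of norm at most one, we show that two uniform permutations can be coupled so that their pooled imbalance has covariance at most $Cn^{-2}I$. The constant does not depend on the treatment type, the dimension or the covariance of the features. Lower bounds show that, in the worst case, no fixed number of permutations improves on the order $1/n$, and that schemes which ignore the data need order $n$ permutations to reach it. For smooth, strongly convex parametric classifiers, two coupled permutations reproduce the weights from infinitely many up to $O(1/n)$. The main tool is a dimension-free Gaussian coupling for permutation sums, with no logarithmic loss. We prove that the couplings exist, but do not give an efficient sampler.

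## 1 Introduction

Balancing weights aim to make an observational study resemble a randomized trial. Permutation weighting (PW), due to Arbour, Dimmery and Sondhi (2019), builds a stand-in for that trial by shuffling the treatment column. A classifier is trained to tell the two datasets apart, and its odds become the weights. The appeal of shuffling is that it works for every kind of treatment.

A shuffled dataset is balanced only on average. Its chance imbalance has order $n^{-1/2}$, which is also the order of the sampling error. Arbour et al. address this by letting either $n$ or the number of permutations $B$ grow (their Corollaries 4.1 and 4.2), and they use $B=100$ in their simulations. How many permutations are really needed?

One could search for a single well-balanced permutation, as in discrepancy theory (Alon, 2020; Hogan, Scott and Tsarev, 2026). This changes the distribution of the classifier's training data, and in general it changes the expected weights. We instead keep each permutation exactly uniform and alter only the dependence between them. For a binary treatment with equal arms this is easy: the second permutation exchanges the arms of the first. Unequal arms and continuous doses have no such symmetry in general.

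In this paper we show that an approximate symmetry always exists for bounded features. Our contributions are:

1. **An improvement.** Two exactly uniform permutations can be coupled to have root mean squared imbalance $O(1/n)$ in every direction of feature space. For smooth, strongly convex parametric classifiers, the rate carries over to the weights.
2. **Its limits.** For fixed $B$, the order $1/n$ is optimal in the worst case, even without uniformity. Schemes that ignore the data cannot improve on the order $(nB)^{-1/2}$ when $B\le n/2$.
3. **A Gaussian coupling.** A permutation sum of vectors of norm at most one can be coupled to a Gaussian so that the difference has covariance at most $CI$. The same holds for independent sums. There it removes the logarithm from the bound of Eldan, Mikulincer and Zhai (2020), and strengthens a bound on the trace to a bound in every direction.

Section 2 sets up the problem and Section 3 describes the coupling. Section 4 gives the upper and lower bounds. Section 5 relates them to earlier work, and Section 6 gives examples. Longer proofs are in the appendix.

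## 2 Problem Statement and Related Work

The data are treatments $\mathbf a_1,\dots,\mathbf a_n$ and covariates $\mathbf x_1,\dots,\mathbf x_n$ from arbitrary domains, with $n\ge2$. Unless stated otherwise they are fixed, and expectations refer to the permutations. A permutation $\pi$ produces the rows $(\mathbf a_{\pi(i)},\mathbf x_i)$. The symbol $\preceq$ denotes the positive semidefinite order, and $\|\cdot\|$ the Euclidean norm. We write $C$ for an absolute constant that may change from line to line.

### 2.1 Balance

Given feature maps $\phi$ and $\psi$, put $v_{ij}=\phi(\mathbf a_j)\otimes\psi(\mathbf x_i)\in\mathbb R^D$.

**Assumption 1.** $\|v_{ij}\|\le1$ for all $i,j$.

Our upper bounds hold for any array satisfying Assumption 1, whether or not it has product form. They include Hilbert-valued features, since the $n^2$ vectors span a finite-dimensional space. Define
$$S(\pi)=\sum_i v_{i\pi(i)}-\frac1n\sum_{i,j}v_{ij},\qquad \delta=\frac1{nB}\sum_{b=1}^B S(\pi_b).$$
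We call $\delta$ the *imbalance* of $\pi_1,\dots,\pi_B$. Its norm $\|\delta\|_p$ is the $L_p$ functional discrepancy of Arbour et al., measured between the pooled permuted data and the product of the empirical marginals.

### 2.2 Independent permutations

For uniform $\pi$, the vector $S(\pi)$ has mean zero. Let $\Sigma$ be its covariance. For product features, the variance formula of Hoeffding (1951) shows that $B$ independent uniform permutations give
$$\operatorname{Cov}(\delta)=\frac{\Sigma}{n^2B}=\frac{\widehat{\operatorname{Cov}}(\phi)\otimes\widehat{\operatorname{Cov}}(\psi)}{(n-1)B},\tag{1}$$
where the empirical covariances use the divisor $n$.

We also use a standard moment bound. For a scalar array with $|v_{ij}|\le1$, revealing $\pi(1),\pi(2),\dots$ gives a Doob martingale for $S(\pi)$ with increments at most $4$ (Maurey, 1979). Azuma's inequality then yields
$$\mathbb E\,S(\pi)^4\le Cn^2.\tag{2}$$

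## 3 Antithetic Permutations

Gaussian vectors can be made to cancel exactly. Our main technical result transfers this property to permutations with bounded loss.

**Theorem 3.1 (Gaussian coupling).**

*(a) Under Assumption 1, there is a joint law of a uniform permutation $\pi$ and a vector $Z\sim\mathcal N(0,\Sigma)$ such that*
$$\operatorname{Cov}\big(S(\pi)-Z\big)\preceq CI.$$

*(b) Let $\xi_1,\dots,\xi_n\in\mathbb R^D$ be independent and centered, with $\|\xi_i\|\le1$. Their sum can be coupled to a centered Gaussian $Z$ with the same covariance so that $\operatorname{Cov}(\sum_i\xi_i-Z)\preceq CI$.*

No condition is placed on $\Sigma$, whose eigenvalues may range from zero to order $n$. The proof is in Appendix B.

Let $B\ge2$. Divide the indices $1,\dots,B$ into pairs, with one triple if $B$ is odd. *Antithetic permutations* are drawn independently for each group, in two steps. For a group of size $k$:

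1. Draw independent $G_1,\dots,G_k\sim\mathcal N(0,\Sigma)$, with average $\bar G$, and set $Z_b=\sqrt{k/(k-1)}\,(G_b-\bar G)$. Each $Z_b$ has law $\mathcal N(0,\Sigma)$, and their sum is zero.
2. Draw $\pi_b$ from the conditional law of $\pi$ given $Z=Z_b$ in Theorem 3.1(a).

PW then proceeds unchanged: one classifier is trained for each permutation, and the weights are averaged.

## 4 Properties

### 4.1 Balance

**Proposition 4.1 (Imbalance of antithetic permutations).** *Under Assumption 1, antithetic permutations have the following properties for every $B\ge2$.*

1. *Each $\pi_b$ is uniform. For every real function $T$, the average $B^{-1}\sum_bT(\pi_b)$ has mean $\mathbb ET(\pi)$ and variance at most $3\operatorname{Var}T(\pi)/B$.*
2. *$\operatorname{Cov}(\delta)\preceq \dfrac{C}{n^2B}\,I$.*
3. *If $\sigma_1,\dots,\sigma_D$ are the eigenvalues of $\Sigma$, then*
$$\mathbb E\|\delta\|^2\le\frac{C}{n^2B}\sum_{l}\min(\sigma_l,1)\le\frac{CD}{n^2B}.$$

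*Proof.* Each $Z_b$ has the law of $Z$, so each $\pi_b$ is uniform. By Cauchy–Schwarz, the sum of $T(\pi_b)$ over a group of size $k$ has variance at most $k^2\operatorname{Var}T(\pi)$. The groups are independent and their squared sizes add up to at most $3B$. This proves (1).

Within a group, $\sum_bS(\pi_b)=\sum_b(S(\pi_b)-Z_b)$, which has covariance at most $k^2CI$. Summing over groups proves (2).

Along a unit eigenvector with eigenvalue $\sigma_l$, part (1) bounds the variance of $\delta$ by $3\sigma_l/(n^2B)$, and part (2) bounds it by $C/(n^2B)$. Summing the smaller of the two proves (3). ∎

For nondegenerate features, part (2) improves the variance in equation (1) by a factor of order $n$. Part (1) protects statistics that the features do not capture.

### 4.2 Estimation

Let $\hat w_\pi$ be the weight that the classifier trained on $\pi$ assigns to a given unit. As the number of independent permutations grows, PW converges to $w_\infty=\mathbb E\hat w_\pi$. By part (1), antithetic permutations are unbiased for $w_\infty$, for any classifier with finite weights. For regular classifiers they are also much more accurate.

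Let $\ell_{ij}(\theta)$, for $\theta\in\mathbb R^D$, be the loss on the observed row $(\mathbf a_i,\mathbf x_i)$, plus the loss on the permuted row $(\mathbf a_j,\mathbf x_i)$, plus any penalty. Let $\theta_\pi$ minimize $\sum_i\ell_{i\pi(i)}$, let $\theta^*$ minimize $\sum_{i,j}\ell_{ij}$, and write $\hat w_\pi=w(\theta_\pi)$.

**Assumption 2.** There are $\kappa,L,L'>0$ with the following properties. Each Hessian $\nabla^2\ell_{ij}$ is $L$-Lipschitz and lies between $\kappa I$ and $LI$, and $\|\nabla\ell_{ij}(\theta^*)\|\le L$. The first two derivatives of $w$ are bounded by $L'$ within distance $L/\kappa$ of $\theta^*$.

Logistic regression with bounded features and a fixed ridge penalty satisfies this assumption, with constants independent of $n$.

**Proposition 4.2 (Error of the weights).** *Under Assumption 2, antithetic permutations for the array $v_{ij}=\nabla\ell_{ij}(\theta^*)/L$ satisfy*
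$$\mathbb E\Big(\frac1B\sum_b\hat w_{\pi_b}-w_\infty\Big)^2\le\frac{C'}{n^2B},$$
*where $C'$ depends only on $D,\kappa,L,L'$.*

Independent permutations have mean squared error $\operatorname{Var}(\hat w_\pi)/B$. Whenever that variance has order $1/n$, it takes at least order $n$ of them to match one antithetic pair. The proposition concerns the error due to permuting. Sampling error and misspecification in $w_\infty$ are unaffected.

### 4.3 Lower bounds

The first bound applies to all permutations, however they are chosen.

**Proposition 4.3 (Arbitrary permutations).** *Let $B\le n/2$, and let $r,s\le n$ be positive integers with $rs\le nB$. There are data and features $\phi\in\mathbb R^r$, $\psi\in\mathbb R^s$ satisfying Assumption 1 such that every choice of $B$ permutations has*
$$\|\delta\|_p\ge\frac{(rs)^{1/p}}{4nB}\qquad\text{for all }1\le p\le\infty.$$

*Proof.* Put $q=n/(2B)\ge1$, $h=\min(\lfloor q\rfloor,\lfloor n/r\rfloor)$ and $k=\lfloor q/h\rfloor$. Then $q/2<hk\le q$ and $rh\le n$. We also have $sk\le n$. Indeed, if $h=\lfloor q\rfloor$ then $k=1$, and otherwise $h\ge n/(2r)$, so that $k\le r/B$.

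Take $r$ treatment values that each occur $h$ times, and $s$ covariate values that each occur $k$ times. Let $\phi$ and $\psi$ be the vectors of indicators of these values. Every coordinate of $nB\delta$ is an integer minus $Bhk/n$. Since $1/4<Bhk/n\le1/2$, its absolute value is at least $1/4$. ∎

**Corollary 4.1.** *Let $B=2$, $n\ge4$, $1\le p\le2$, $r,s\le n$ and $rs\le2n$. Over data and features $\phi\in\mathbb R^r$, $\psi\in\mathbb R^s$ satisfying Assumption 1, the worst-case value of the smallest attainable $\mathbb E\|\delta\|_p$ has order $(rs)^{1/p}/n$. This holds whether or not the two permutations are required to be uniform.*

*Proof.* Combine Proposition 4.3 with Proposition 4.1(3) and $\|\delta\|_p\le(rs)^{1/p-1/2}\|\delta\|$. ∎

Proposition 4.3 uses discrete features. For two uniform permutations, the same barrier appears whenever both features are skewed.

**Proposition 4.4 (Skewed features).** *Let $n\ge3$. Let $\phi$ and $\psi$ be scalar and bounded by one, with empirical third central moments $m_\phi$ and $m_\psi$. Every coupling of two uniform permutations satisfies*
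$$(\mathbb E\delta^2)^{1/2}\ge\frac{|m_\phi m_\psi|}{Cn}.$$

*Proof.* Centering $\phi$ and $\psi$ does not change $S$. Expand $S^3$ and group the terms by the number of distinct indices. As in Pitman (1937), this gives
$$\mathbb ES^3=n^2m_\phi m_\psi\Big[\frac1n+\frac3{n(n-1)}+\frac4{n(n-1)(n-2)}\Big]=\frac{n^3m_\phi m_\psi}{(n-1)(n-2)}.$$
Write $S_b=S(\pi_b)$. Since $S_1^3+S_2^3=(S_1+S_2)(S_1^2-S_1S_2+S_2^2)$, Cauchy–Schwarz gives
$$2n|m_\phi m_\psi|\le2|\mathbb ES^3|\le3\big(\mathbb E(S_1+S_2)^2\big)^{1/2}(\mathbb ES^4)^{1/2}.$$
Now use equation (2) and $S_1+S_2=2n\delta$. ∎

Finally, the coupling has to depend on the data.

**Proposition 4.5 (Schemes that ignore the data).** *Let the treatments $A_j$ and covariates $X_i$ be $2n$ independent fair signs, and let $\phi$ and $\psi$ be the identity. If $(\pi_1,\dots,\pi_B)$ is independent of the data, then, averaging also over the data,*
$$\mathbb E\delta^2\ge\frac1{nB}-\frac1{n^2}.$$

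*Proof.* Let $N_{ij}$ count the $b$ with $\pi_b(i)=j$. Then $nB\delta=\sum_{i,j}(N_{ij}-B/n)A_jX_i$, and the products $A_jX_i$ are orthonormal. Hence $\mathbb E(nB\delta)^2=\mathbb E\sum_{i,j}N_{ij}^2-B^2\ge nB-B^2$. ∎

## 5 Connections to Prior Work

- **Data augmentation.** Hines and Miles (2025) compare, by simulation, ways of constructing the target sample for causal density ratios. Proposition 4.5 limits every permutation scheme that ignores the data, including random derangements and cyclic shifts. Its proof is the usual variance calculation for incomplete U-statistics (Blom, 1976).
- **Antithetic sampling.** The principle is due to Hammersley and Morton (1956). For permutations, a common choice pairs an ordering with its reverse (Mitchell et al., 2022). Applied without regard to the data, this also falls under Proposition 4.5.
- **Discrepancy and design.** For indicator vectors $v_{ij}$, Alon (2020) finds one permutation with $\|S(\pi)\|$ at most exponential in $D$. Hogan, Scott and Tsarev (2026) obtain $\|S(\pi)\|_1=O(D^2)$ when $\|v_{ij}\|_1\le1$. For binary assignments, Harshaw et al. (2024) obtain a dimension-free covariance bound, and Guo, Fang and Lu (2026) a dimension-free bound in maximum norm. All of these give up the uniform distribution. We keep it, at the cost of a second permutation.
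- **Gaussian approximation.** For sums of i.i.d. vectors of norm at most one, Zhai (2018) bounds the mean squared coupling error by $CD\log^2n$. He also shows that order $D$ is necessary, by a lattice argument of the kind used in Proposition 4.3. Eldan, Mikulincer and Zhai (2020) obtain $CD\log n$. Bonis (2020) removes the logarithm for isotropic covariance, and Rio (2009) treats dimension one. For a scalar permutation sum with variance of order $n$, Theorem 3.1(a) follows from Fang and Koike (2023). To our knowledge, the bound in every direction, for arbitrary covariance and with no logarithm, is new for both kinds of sums.

Our proof follows Bonis, and Fang and Koike, in combining an exchangeable pair with Gaussian integration by parts. Lemma B.1 is a form of the comparison between Wasserstein and Zolotarev distances (Rio, 2009; Bołbotowski and Bouchitté, 2025), obtained through the change of variables of Minty (1962).

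Two further steps remove the dependence on the spectrum and on $n$. First, we sort derivatives by the spectral scale of $\Sigma$ and integrate by parts along the larger scales. Second, we add Poisson jumps that cancel the fourth-order error at the start of the interpolation. Matching moments with a law that has a Gaussian component also appears in bootstrap theory (Zhilova, 2020).

## 6 Examples

**Binary treatment.** With equal arms, follow a uniform permutation by a fixed bijection that exchanges the arms. Every $\mathbf x_i$ then meets each treatment once, so $\delta=0$. With treated fraction $q\ne1/2$, the treatment indicator has $m_\phi=q(1-q)(1-2q)\neq0$. Take a scalar $\psi$ bounded by one. If $m_\phi m_\psi$ stays away from zero, Propositions 4.1 and 4.4 show that the best uniform pair has root mean squared imbalance of exact order $1/n$.

**Continuous treatment.** Take Gaussian kernels on treatments and covariates, in any dimensions and with any bandwidths. Assumption 1 holds. By Proposition 4.1(2), a single coupling has the following property for each $f$ in the unit ball of the product kernel's Hilbert space. The average of $f$ over the $2n$ permuted rows is within $C/n$, in root mean square, of its average over all $n^2$ pairs.

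## 7 Conclusion

For bounded features, two exactly uniform permutations reach an imbalance of order $1/n$ in every direction. In the worst case, no fixed number of permutations has a better order, and schemes that ignore the data need order $n$ permutations to match it.

Two questions remain open. Our coupling comes from a minimax argument, and we do not know how to sample it in time polynomial in $n$ and $D$. Also, when $B$ grows, our upper and lower bounds differ by a factor of $\sqrt B$.

# Appendices

## A Additional Definitions

For a random vector $U$, put $\|U\|_{L^2}=(\mathbb E\|U\|^2)^{1/2}$. The Wasserstein distance $\mathcal W_2(U,U')$ is the minimum of $\|U-U'\|_{L^2}$ over couplings of the two laws. Tensors carry the Euclidean norm, written $\|\cdot\|_F$ for matrices. The derivative in direction $z$ is $\partial_z$. For a measure $\nu$, we write $\nu[g(u)]=\int g(u)\,\nu(du)$.

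**Definition 1 (Regular vector).** A bounded random vector $W=W(\omega)\in\mathbb R^D$ is *$K$-regular* if there are an exchangeable pair $(\omega,\omega')$ and a number $\lambda>0$ with the following properties. Put $\Delta=W(\omega')-W(\omega)$. Let $\mu_\omega$ be the conditional law of $\Delta$ given $\omega$, divided by $2\lambda$, and let $\mu=\mathbb E\mu_\omega$. Then:

- **(R1)** $\|\Delta\|\le1$.
- **(R2)** $\mathbb E[\Delta\mid\omega]=-\lambda W$.
- **(R3)** $\operatorname{Var}(\mu_\omega[g])\le K\mu[g^2]$ for every bounded measurable $g$.

Exchangeability implies that $\mathbb EW=0$ and that $\mu$ is symmetric under $u\mapsto-u$. It also gives $\mathbb E\langle\Delta,g(W+\Delta)+g(W)\rangle=0$ for every continuous vector field $g$. Together with (R2), this yields
$$\mathbb E\langle W,g(W)\rangle=\mathbb E\,\mu_\omega\big[\langle u,g(W+u)-g(W)\rangle\big].\tag{3}$$
Taking $g$ linear shows that $\operatorname{Cov}(W)=\mu[uu^\top]$.

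## B Proofs of Theorems and Propositions

Both parts of Theorem 3.1 follow from the next result. In Sections B.1–B.3, $\Sigma$ denotes $\operatorname{Cov}(W)$.

**Theorem B.1.** *A $K$-regular vector $W$ can be coupled to $Z\sim\mathcal N(0,\Sigma)$ so that $\operatorname{Cov}(W-Z)\preceq C(1+K)I$.*

### B.1 Two preliminary lemmas

**Lemma B.1.** *Let $U,U'$ have finite second moments, and put $d=\mathcal W_2(U,U')$. There is a function $f$ with $1$-Lipschitz gradient such that*
$$\mathbb Ef(U)-\mathbb Ef(U')\ge d^2/4,\qquad\|\nabla f(U')\|_{L^2}\le d.$$

*Proof.* Take an optimal coupling. By the Knott–Smith criterion (Villani, 2003, Theorem 2.12), there is a proper, lower semicontinuous, convex function $\chi$ such that $U'$ is almost surely a subgradient of $\chi$ at $U$.

Let $e(z)=\min_x\{\chi(x)+\|z-x\|^2/2\}$. By Moreau (1965), $e$ is differentiable, $\nabla e(z)$ equals $z$ minus the minimizer, and $z\mapsto z-2\nabla e(z)$ is $1$-Lipschitz. At $z=U+U'$ the minimizer is $U$, so $\nabla e(U+U')=U'$.

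Put $f(x)=\|x\|^2/2-e(2x)/2$. Its gradient is $1$-Lipschitz and equals $h=(U-U')/2$ at the midpoint $(U+U')/2$. Expanding about the midpoint gives
$$f(U)-f(U')\ge2\|h\|^2-\|h\|^2,\qquad\|\nabla f(U')\|\le2\|h\|.$$
Both claims follow from $\mathbb E\|h\|^2=d^2/4$. ∎

For the second lemma, let $N\sim\mathcal N(0,V)$ with $V$ invertible, and write $\tilde z=V^{-1/2}z$. Define
$$L_y=\exp\big(\langle\tilde y,\tilde N\rangle-\|\tilde y\|^2/2\big),\qquad h(y;z_1,\dots,z_q)=\partial_{z_1}\cdots\partial_{z_q}L_y,$$
where the derivatives act on $y$.

**Lemma B.2.** *If $g$ is smooth, and it and its derivatives grow at most polynomially, then*
$$\mathbb E\,\partial_{z_1}\cdots\partial_{z_q}g(N+y)=\mathbb E\big[g(N)\,h(y;z_1,\dots,z_q)\big].\tag{4}$$
*If $\nu$ is a finite signed measure and $y,z_1,\dots,z_q$ are bounded measurable functions of $u$, then*
$$\mathbb E\big(\nu[h(y;z_1,\dots,z_q)]\big)^2\le\sum_{l\ge0}\frac{(l+q)!}{(l!)^2}\Big\|\nu\big[\tilde z_1\otimes\cdots\otimes\tilde z_q\otimes\tilde y^{\otimes l}\big]\Big\|^2.\tag{5}$$

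*Proof.* For (4), differentiate $\mathbb Eg(N+y)=\mathbb E[g(N)L_y]$. For (5), start from
$$\mathbb E[L_yL_{y'}]=e^{\langle\tilde y,\tilde y'\rangle}=\sum_{k\ge0}\frac{\langle\tilde y^{\otimes k},\tilde y'^{\otimes k}\rangle}{k!}.$$
Differentiate $q$ times in each of $y$ and $y'$. Terms with $k<q$ vanish. For $k=l+q$, the derivative of $\tilde y^{\otimes k}$ is $k!/l!$ times the symmetrization of $\tilde z_1\otimes\cdots\otimes\tilde z_q\otimes\tilde y^{\otimes l}$. Integrate against $\nu\otimes\nu$, and use that symmetrization is an orthogonal projection. ∎

### B.2 The interpolation

For $0\le t\le1$, put
$$c=\sqrt{1-t},\qquad\rho=\frac{t(1-t)}8,\qquad\tau=t-4\rho,\qquad V=I+\tau\Sigma.$$
Note that $t/2\le\tau\le t$. Let $J_t$ be the sum of $2u$ over the points $u$ of a Poisson process with the finite intensity measure $\rho\mu$. Let $N_t\sim\mathcal N(0,V)$. Take $J_t$, $N_t$ and $(\omega,\omega')$ independent, and define
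$$U_t=cW+J_t+N_t.$$
Then $U_0$ and $U_1$ have the laws of $W$ and $Z$, each with an independent standard Gaussian added.

**Lemma B.3.** *Let $M$ be a $D\times D$ matrix, let $f$ have $1$-Lipschitz gradient, and put $\gamma=\sup_t\|\nabla f(MU_t)\|_{L^2}$. For all $t_0,t_1\in[0,1]$,*
$$\big|\mathbb Ef(MU_{t_1})-\mathbb Ef(MU_{t_0})\big|\le C\|M\|_F^2+C\sqrt K\,\gamma\,\|M\|_F.$$

*Proof.* Convolving $f$ with a Gaussian of vanishing variance preserves the Lipschitz bound, and approximates $f$ and $\nabla f$ uniformly. We may therefore assume that $f$ is smooth, with bounded derivatives of each order at least two. Put $F(x)=f(Mx)$. The map $t\mapsto\mathbb EF(U_t)$ is continuous on $[0,1]$ and differentiable in the interior. We bound the integral of its absolute derivative.

**Step 1: the derivative.** Define $G(s)=\mathbb E\,\mu[F(U_t+su)]$. This function is even because $\mu$ is symmetric, and
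$$G^{(r)}(s)=\mathbb E\,\mu[\partial_u^rF(U_t+su)].$$
Differentiate the three components of $U_t$ in turn, using $\Sigma=\mu[uu^\top]$ for the Gaussian one:
$$\frac d{dt}\mathbb EF(U_t)=-\frac1{2c}\mathbb E\langle W,\nabla F(U_t)\rangle+\rho'\big(G(2)-G(0)\big)+\Big(\frac12-2\rho'\Big)G''(0).$$
By (3), the first term equals $-\frac12\int_0^1\mathbb E\,\mu_\omega[\partial_u^2F(U_t+csu)]\,ds$. Splitting $\mu_\omega=(\mu_\omega-\mu)+\mu$ writes the derivative as $\mathrm I_t+\mathrm{II}_t$, where
$$\mathrm I_t=-\frac12\int_0^1\mathbb E\,(\mu_\omega-\mu)\big[\partial_u^2F(U_t+csu)\big]\,ds,$$
$$\mathrm{II}_t=-\frac12\int_0^1G''(cs)\,ds+\rho'\big(G(2)-G(0)\big)+\Big(\frac12-2\rho'\Big)G''(0).$$

Expand the even function $G$ at zero. In $\mathrm{II}_t$, the coefficient of $G''(0)$ vanishes. The coefficient of $G^{(4)}(0)$ is
$$-\frac{c^2}{12}+\frac23\rho'=-\frac{1-t}{12}+\frac{1-2t}{12}=-\frac t{12}.$$
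This cancellation at $t=0$ is the purpose of the jumps. Taylor's theorem gives
$$|\mathrm{II}_t|\le t\,|G^{(4)}(0)|+C\sup_{|s|\le2}|G^{(6)}(s)|.\tag{6}$$

**Step 2: spectral scales.** For $m\ge0$, let $P_m$ project onto the span of the eigenvectors of $\Sigma$ whose eigenvalue $\sigma$ satisfies $2^m\le1+\sigma<2^{m+1}$. Write $P_{<m}$, $P_{\le m}$ and $P_{>m}$ for the corresponding sums. Define $\alpha_m,\beta_m\ge0$ by
$$\alpha_m^2=2^{-m}\operatorname{tr}\big(M\Sigma P_{\le m}M^\top\big),\qquad\beta_m=\|MP_m\|_F.$$
Summing a geometric series on each eigenvector shows that $\sum_m2^{-m}\Sigma P_{\le m}\preceq4I$. Hence
$$\sum_m\alpha_m^2\le4\|M\|_F^2,\qquad\sum_m\beta_m^2=\|M\|_F^2.\tag{7}$$
If $1+\sigma\ge2^m$, then $1+\tau\sigma\ge\max(1,\tau2^m)$. Therefore, for $R\in\{P_m,P_{>m}\}$ and $\|u\|\le1$, the vector $z=Ru$ satisfies
$$\|\tilde z\|^2\le\frac2{1+\tau2^m},\qquad\mu[\tilde z\tilde z^\top]\preceq V^{-1}\Sigma\preceq\frac I\tau.\tag{8}$$

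**Step 3: the term $\mathrm I_t$.** With $T_m=2P_{<m}+P_m$, we have $\partial_u^2=\sum_m\partial_{T_mu}\partial_{P_mu}$. Thus
$$\partial_u^2F(x)=\sum_{k=1}^D\partial_{z_k(u)}\big\{(\partial_kf)(Mx)\big\},\qquad z_k(u)=\sum_m(MT_mu)_k\,P_mu.$$
Fix $s\in[0,1]$ and put $y=csu$, so that $\|\tilde y\|\le1$. Apply (4) to $N_t$, conditionally on $\omega$ and $J_t$. The integrand of $\mathrm I_t$ becomes $\mathbb E\langle\nabla f(MU_t),Y\rangle$, where
$$Y_k=(\mu_\omega-\mu)\big[h(y;z_k(u))\big].$$
Apply (5) conditionally on $\omega$, and then (R3) to each tensor coordinate. This gives
$$\mathbb E\|Y\|^2\le CK\sum_k\mu\big[\|\tilde z_k\|^2\big].$$
The vectors $V^{-1/2}P_mu$ are orthogonal for different $m$, and $T_m\Sigma T_m\preceq4\Sigma P_{\le m}$. By (7) and (8),
$$\sum_k\mu\big[\|\tilde z_k\|^2\big]=\sum_m\mu\big[\|MT_mu\|^2\,\|V^{-1/2}P_mu\|^2\big]\le\frac8\tau\sum_m\alpha_m^2\le\frac{32\|M\|_F^2}\tau.$$
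Since $\tau\ge t/2$, Cauchy–Schwarz yields
$$\int_0^1|\mathrm I_t|\,dt\le C\sqrt K\,\gamma\,\|M\|_F.\tag{9}$$

**Step 4: the term $\mathrm{II}_t$.** Let $r\in\{4,6\}$ and $|s|\le2$. Expand $\partial_u^r=(\sum_m\partial_{P_mu})^r$. Group the products by their second smallest index $m$, counted with multiplicity. The group with index $m$ is a sum of at most $3^r$ operators of the form
$$\partial_{Ru}\,\partial_{P_mu}\,\partial_{z_1}\cdots\partial_{z_{r-2}},\qquad z_i=R_iu,$$
where $R\in\{P_{<m},P_m\}$ and $R_i\in\{P_m,P_{>m}\}$ do not depend on $u$.

Consider one such operator. Use (4), with $y=su$, to remove the shift and the last $r-2$ derivatives. Its contribution to $G^{(r)}(s)$ is
$$\mathbb E\big\langle H,\nabla^2f(MU_t)\,MP_m\big\rangle_F,\qquad H=\mu\big[h(y;z_1,\dots,z_{r-2})\,(MRu)\,u^\top\big].$$
The Hessian of $f$ has operator norm at most one. The contribution is therefore at most $\beta_m(\mathbb E\|H\|_F^2)^{1/2}$ in absolute value.

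For a scalar function $g$, Cauchy–Schwarz and (8) give
$$\|\mu[\tilde z_1g]\|^2=\sup_{\|e\|=1}\big(\mu[\langle e,\tilde z_1\rangle g]\big)^2\le\tau^{-1}\mu[g^2].$$
Summing over coordinates, $\|\mu[\tilde z_1\otimes g]\|^2\le\tau^{-1}\mu[\|g\|^2]$ for tensor-valued $g$.

Now apply (5) to each entry of $H$, and use this inequality for the factor $\tilde z_1$. Bound the remaining $r-3$ factors $\tilde z_i$ by (8), and use $\|\tilde y\|\le2$ and $\|u\|\le1$. The series $\sum_l4^l(l+r-2)!/(l!)^2$ converges, so
$$\mathbb E\|H\|_F^2\le\frac{C\,\mu[\|MRu\|^2]}{\tau(1+\tau2^m)^{r-3}}\le\frac{C\,2^m\alpha_m^2}{\tau(1+\tau2^m)^{r-3}}.$$
The last step uses $R\Sigma R\preceq\Sigma P_{\le m}$. Summing the contributions and using $\tau\ge t/2$,
$$|G^{(r)}(s)|\le C\sum_m\alpha_m\beta_m\Big(\frac{2^m}t\Big)^{1/2}(1+t2^m)^{-(r-3)/2}.$$

For $r=4$, this gives $t|G^{(4)}(0)|\le C\sum_m\alpha_m\beta_m$. For $r=6$, the substitution $x=t2^m$ gives
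$$\int_0^1\Big(\frac{2^m}t\Big)^{1/2}(1+t2^m)^{-3/2}\,dt\le\int_0^\infty x^{-1/2}(1+x)^{-3/2}\,dx=2.$$
By (6) and (7),
$$\int_0^1|\mathrm{II}_t|\,dt\le C\sum_m\alpha_m\beta_m\le C\|M\|_F^2.$$
Together with (9), this proves the lemma. ∎

### B.3 Proof of Theorem B.1

Fix $M$ and put $d=\sup_{t_0,t_1}\mathcal W_2(MU_{t_0},MU_{t_1})$. This is finite because every $U_t$ is centered with covariance $I+\Sigma$.

For given $t_0,t_1$, take $f$ from Lemma B.1 for the pair $(MU_{t_0},MU_{t_1})$. Its gradient is $1$-Lipschitz, so for every $t$,
$$\|\nabla f(MU_t)\|_{L^2}\le\|\nabla f(MU_{t_1})\|_{L^2}+\mathcal W_2(MU_t,MU_{t_1})\le2d.$$
Apply Lemma B.3 and take the supremum over $t_0,t_1$. We obtain
$$d^2\le C\|M\|_F^2+C\sqrt K\,d\,\|M\|_F,$$
and hence $d^2\le C(1+K)\|M\|_F^2$. Removing the standard Gaussian at each endpoint costs at most $\|M\|_F$ in $\mathcal W_2$. Therefore
$$\mathcal W_2(MW,MZ)^2\le C(1+K)\|M\|_F^2.\tag{10}$$

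It remains to find one coupling that serves every $M$. Let $\mathcal C$ be the set of matrices $\operatorname{Cov}(W-Z)$ over all couplings. It is bounded. It is convex because couplings can be mixed and $W-Z$ always has mean zero.

Any coupling of $(MW,MZ)$ extends to one of $(W,Z)$ through conditional laws. So (10), with $M=Q^{1/2}$, gives
$$\inf_{\Gamma\in\mathcal C}\operatorname{tr}(Q\Gamma)\le C(1+K)\qquad\text{for every }Q\succeq0\text{ with }\operatorname{tr}Q=1.$$
Apply the minimax theorem to this bilinear form, on the closure of $\mathcal C$ and the set of such $Q$. Some $\Gamma$ in the closure has largest eigenvalue at most $C(1+K)$. A nearby element of $\mathcal C$ satisfies the same bound with a larger constant. ∎

### B.4 Proof of Theorem 3.1

**(a)** We show that $W=S(\pi)/4$ is $4$-regular. Let $\pi^{ij}$ be $\pi$ with its values at $i$ and $j$ exchanged. Take $\omega=\pi$ and $\omega'=\pi^{ij}$ for a uniform ordered pair $i\ne j$. The increment is
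$$\Delta_{ij}=\tfrac14\big(v_{i\pi(j)}+v_{j\pi(i)}-v_{i\pi(i)}-v_{j\pi(j)}\big),$$
so (R1) holds. Averaging over the pair gives (R2) with $\lambda=2/(n-1)$. Thus
$$\Phi(\pi):=\mu_\pi[g]=\frac1{4n}\sum_{i\ne j}g(\Delta_{ij}).$$

The walk that exchanges two independently chosen uniform positions has spectral gap $2/n$ (Diaconis and Shahshahani, 1981). Equivalently, every function $\Phi$ satisfies
$$\operatorname{Var}\Phi\le\frac1{4n}\sum_{k\ne l}\mathbb E\big(\Phi(\pi^{kl})-\Phi(\pi)\big)^2.$$
Exchanging $k$ and $l$ affects only the ordered pairs $(i,j)$ that meet $\{k,l\}$, and there are at most $4n$ of these. Since $\pi^{kl}$ is also uniform, Cauchy–Schwarz gives
$$\mathbb E\big(\Phi(\pi^{kl})-\Phi(\pi)\big)^2\le\frac1n\sum_{(i,j)\text{ meeting }\{k,l\}}\mathbb E\,g(\Delta_{ij})^2.$$
Each $(i,j)$ is counted for at most $4n$ ordered pairs $(k,l)$. Therefore
$$\operatorname{Var}\Phi\le\frac1n\sum_{i\ne j}\mathbb E\,g(\Delta_{ij})^2=4\mu[g^2],$$
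which is (R3). Apply Theorem B.1, rescale by $4$, and draw $\pi$ from its conditional law given $S(\pi)$.

**(b)** Take $W=\frac12\sum_i\xi_i$. Obtain $\omega'$ by replacing a uniformly chosen $\xi_i$ with an independent copy $\xi_i'$. Then (R1) and (R2) hold with $\lambda=1/n$, and
$$\mu_\omega[g]=\frac12\sum_i\mathbb E\big[g\big((\xi_i'-\xi_i)/2\big)\mid\xi_i\big].$$
The summands are independent, so Jensen's inequality gives (R3) with $K=1/2$. Apply Theorem B.1 and rescale by $2$. ∎

### B.5 Proof of Proposition 4.2

In this proof, constants may depend on $D,\kappa,L,L'$. Let $g_\pi$ and $H_\pi$ be the gradient and Hessian of $n^{-1}\sum_i\ell_{i\pi(i)}$ at $\theta^*$, and put $\bar H=\mathbb EH_\pi\succeq\kappa I$. Optimality of $\theta^*$ gives $\sum_{i,j}v_{ij}=0$, so $g_\pi=LS(\pi)/n$.

By strong convexity, $e=\theta_\pi-\theta^*$ satisfies $\|e\|\le\|g_\pi\|/\kappa\le L/\kappa$. The first-order condition for $\theta_\pi$ reads
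$$0=g_\pi+\bar He+(H_\pi-\bar H)e+O(\|e\|^2).$$
Solving for $e$ and expanding $w$ gives
$$\hat w_\pi=w(\theta^*)-\big\langle\bar H^{-1}\nabla w(\theta^*),g_\pi\big\rangle+R(\pi),\qquad|R(\pi)|\le C'\big(\|g_\pi\|^2+\|H_\pi-\bar H\|_F^2\big).$$
Applying equation (2) to each entry of $g_\pi$ and of $H_\pi-\bar H$ shows that $\mathbb ER(\pi)^2\le C'/n^2$.

Now average over the antithetic permutations. The linear term becomes $-L\langle\bar H^{-1}\nabla w(\theta^*),\delta\rangle$, which has variance at most $C'/(n^2B)$ by Proposition 4.1(2). The average of the remainders has variance at most $3\operatorname{Var}R(\pi)/B\le C'/(n^2B)$ by Proposition 4.1(1). The average weight has mean exactly $w_\infty$, so its mean squared error equals its variance, and the claim follows. ∎
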